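# A short proof of the infinite expected achievement time for nondegenerate parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oishi and Kimura (2001) proved that a randomized subgradient algorithm for parameter-dependent linear matrix inequalities needs infinite expected time to reach a solution. They assume that the inequality is strictly feasible, that its determinant is nondegenerate at one boundary point of the solution region, that the sampling density is bounded above and below, and that the initial point has a density bounded below. This paper gives a short proof under the same assumptions, using only the mean value theorem and integration along parallel segments. For their improved algorithm, the expected time of first entrance into the solution region is shown to be finite. Two examples show that nondegeneracy cannot be dropped and that first entrance cannot be replaced by final entrance.

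**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, computational complexity, sublevel sets.

## 1. Introduction

A parameter-dependent linear matrix inequality (LMI) imposes one constraint for each value of a parameter. Polyak and Tempo (2000) treated such constraints in regulator design by sampling the parameter and taking a subgradient step whenever the sampled constraint is violated. Oishi and Kimura (2001) extended the method to general strictly feasible LMIs and showed that it reaches a solution with probability one. Later work includes algorithms for probabilistic solutions (Oishi, 2004) and a general theory of finite convergence (Kolobov, Reich, & Zalas, 2020).

The main theorem of Oishi and Kimura, their Theorem 1, says that the expected time to reach a solution is nevertheless infinite for a random initial point, provided that the determinant of the LMI is nondegenerate. Their proof first locates the active parameters on the surface of the parameter cube and applies the Karush–Kuhn–Tucker condition. A subsequence argument with a Taylor expansion then confines the violating parameters to a thin layer. This bounds the violation probability along one ray. Finally, the bound is extended, without a separate argument, over a manifold in the boundary of the solution region. We know of no other proof. Our comparisons and theorem numbers refer to the 2001 report; we have not consulted the journal version (Oishi & Kimura, 2003).

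The present proof does not locate the violating parameters at all. At such a parameter the determinant is small, and a function without degenerate zeros is small only on a set of small volume. The resulting bound holds on a whole ball, so no manifold is needed either. Section 3 and Appendix A contain the entire argument. Section 4, which is independent of them, treats the improved algorithm, and Section 5 gives the examples.

We retain from Oishi and Kimura the lower bound by the first waiting time, the use of a zero of the determinant, and the final divergent integral. The volume estimate is the elementary first-order case of the classical sublevel set estimates (see Carbery, Christ, & Wright, 1999). Related Lipschitz bounds for probability functions are studied in stochastic programming (for example, Hantoute, Henrion, & Pérez-Aros, 2017). No result from these works is assumed.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a symmetric matrix $A$, the largest eigenvalue is $\overline\lambda(A)$, the relation $A\le O$ means $\overline\lambda(A)\le0$, and $A^+$ is obtained by replacing the negative eigenvalues by zero.

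## 2. Basic algorithm

**Problem.** Let $P=[-1,1]^n$, and let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $V(q,p)$ be a symmetric matrix that is affine in $q\in Q$ and continuously differentiable in $p\in P$. Find a point of the *solution region*

$$F=\{q\in Q:\ V(q,p)\le O\text{ for all }p\in P\}.\qquad\square$$

Since $Q$ has an interior, $V(q,p)=V_0(p)+\sum_j q_jV_j(p)$ with continuously differentiable $V_j$. The function

$$\varphi(q)=\max_{p\in P}\overline\lambda[V(q,p)]$$

is convex and continuous, and $F=\{q\in Q:\varphi(q)\le0\}$. We assume strict feasibility throughout. Thus we can fix $q^*$ with $\varphi(q^*)<0$ and a closed ball in $F$ with center $q^*$ and radius $r^*>0$.

The samples $p^0,p^1,\dots$ are independent, with a common density on $P$ lying between constants $\underline\mu_P>0$ and $\overline\mu_P<\infty$. Let $\Pi$ be the projection onto $Q$. Let the positive numbers $r^0,r^1,\dots$ decrease to zero, with $\sum_\ell(r^\ell)^2=\infty$.

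**Algorithm.** Start from $q^0\in Q$ with the counter $\ell=0$. For $k=0,1,\dots$, put $f(q)=\|V(q,p^k)^+\|_{\mathrm F}$ and proceed as follows.

1. If $f(q^k)=0$, that is, $V(q^k,p^k)\le O$, set $q^{k+1}=q^k$.
2. Otherwise make a *correction*: with $g=\nabla f(q^k)$, set
$$q^{k+1}=\Pi(q^k-\gamma g),\qquad \gamma=\frac{f(q^k)+r^\ell\|g\|}{\|g\|^2},$$
and increase $\ell$ by one. $\square$

The function $f$ is the distance from $V(q,p^k)$ to the negative semidefinite cone. It is therefore convex, and differentiable where it is positive. In a correction, $g\ne0$ because $f(q^*)=0<f(q^k)$.

The *achievement time* $k_{\mathrm A}$ is the least index from which on all iterates lie in $F$, or $\infty$ if there is none. We write $\mathrm E_P$ for expectation over the samples and $\mathrm E_Q$ for expectation over a random initial point.

## 3. Infiniteness of the expected achievement time

Put $D(q,p)=\det V(q,p)$. The additional assumptions of Oishi and Kimura are the following.

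**(A1)** Some $\bar q\in Q$ is not a solution. Let $q^\sharp$ be the zero of $\varphi$ on the segment from $q^*$ to $\bar q$. It lies in the interior of $Q$, since $q^*$ does and $q^\sharp\neq\bar q$.

**(A2)** There is no $p\in P$ at which $D,\ \partial D/\partial p_1,\dots,\partial D/\partial p_n$ all vanish at $(q^\sharp,p)$.

**(A3)** The initial point is independent of the samples and has a density bounded below on $Q$ by $\underline\mu_Q>0$.

**Theorem 1** (Oishi & Kimura, 2001). *In the setting of Section 2 and under (A1)–(A3), the basic algorithm satisfies*

$$\mathrm E_Q[\mathrm E_P(k_{\mathrm A})]=\infty .$$

We need one estimate of the violation probability

$$v(q)=\mathrm{Prob}\{p\in P:V(q,p)\not\le O\}.$$

Its proof is given in Appendix A.

**Lemma 1.** *Under (A1) and (A2), there are an open ball $U\subset Q$ centered at $q^\sharp$ and a constant $C>0$ such that*

$$v(q)\le C\|q-q'\|\qquad\text{for all }q\in Q\text{ and }q'\in U\cap F .$$

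*Proof of Theorem 1.* Let $T(q)$ be the value of $\mathrm E_P(k_{\mathrm A})$ when $q^0=q$. The iterate does not move until a violated constraint is sampled, and this takes $1/v(q)$ samples on average. Hence $T(q)\ge1/v(q)$ for $q\notin F$.

Let $h$ be a small positive multiple of $q^\sharp-q^*$. Then $q^\sharp\pm h\in U$, and convexity gives $\varphi(q^\sharp-h)<0<\varphi(q^\sharp+h)$. By continuity, there is a ball $B$ around $q^\sharp$ such that

$$x-h\in U\cap F,\qquad x+h\in U\setminus F\qquad\text{for all }x\in B .$$

For $x\in B$, let $t_x<1$ be the largest $t\in[-1,1]$ with $x+th\in F$. Lemma 1 with $q'=x+t_xh$ gives

$$\int_{-1}^1T(x+th)\,\mathrm dt\ \ge\ \int_{t_x}^1\frac{\mathrm dt}{C\|h\|(t-t_x)}=\infty .$$

Every translate $B+th$ with $|t|\le1$ lies in $Q$. By Tonelli's theorem,

$$\mathrm E_Q[\mathrm E_P(k_{\mathrm A})]\ \ge\ \underline\mu_Q\int_QT(q)\,\mathrm dq\ \ge\ \frac{\underline\mu_Q}{2}\int_{-1}^1\!\int_BT(x+th)\,\mathrm dx\,\mathrm dt=\infty.\qquad\square$$

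## 4. Improved algorithm

Let the positive numbers $a^0,a^1,\dots$ decrease to zero. The improved algorithm of Oishi and Kimura uses $V+a^\ell I$ in place of $V$. If $g=0$ in a correction, we agree to keep the point and still increase $\ell$. Appendix B shows that this can occur only for small $\ell$.

This algorithm can leave $F$ after entering it. We therefore introduce the *first entrance time* $k_{\mathrm E}=\min\{k:q^k\in F\}$. Theorems 2 and 3 of Oishi and Kimura are worded for $k_{\mathrm A}$, and Example 2 shows that they fail in that form. Their argument concerns $k_{\mathrm E}$, and we give a condensed version of it. Assumptions (A1)–(A3) are not used here.

Put $a^*=-\varphi(q^*)$ and $R=\max_{q\in Q}\|q-q^*\|$. Choose $G>0$ so that $\|V(q,p)-V(q,p')\|_{\mathrm F}\le G\|p-p'\|$ for all $q\in Q$ and $p,p'\in P$. Let $\ell_0$, and then $\ell_1$, be the least nonnegative integers with

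$$\frac{r^{\ell_0}}{r^*}+\frac{a^{\ell_0}}{a^*}\le1,\qquad\sum_{\ell=\ell_0}^{\ell_1-1}(r^\ell)^2\ge R^2 .$$

The next lemma is proved in Appendix B.

**Lemma 2.** *The improved algorithm makes fewer than $\ell_1$ corrections.*

**Theorem 2.** *In the setting of Section 2, the improved algorithm has $\mathrm E_P(k_{\mathrm E})<\infty$ for every $q^0\in Q$. If $r^\ell=r^0/\sqrt{\ell+1}$ and $a^\ell=a^0/\sqrt{\ell+1}$, then*

$$\mathrm E_P(k_{\mathrm E})<\max\left\{Mb^2,\ \frac{M(M+1)^{n/2}(\sqrt nG)^n\,b^{n+2}}{\underline\mu_P(a^0)^n}\right\},$$

*where $M=\mathrm e^{(R/r^0)^2}$ and $b=r^0/r^*+a^0/a^*+1$.*

*Proof.* Suppose $q^k\notin F$, and choose $p'\in P$ with $\overline\lambda[V(q^k,p')]>0$. Lemma 2 gives $a^\ell\ge a^{\ell_1}$, so every sample within distance $a^{\ell_1}/G$ of $p'$ causes a correction. These samples include a subcube of $P$ with side $\min\{2,\,a^{\ell_1}/(\sqrt nG)\}$. Given the past, a correction thus has probability at least

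$$\rho=\min\Big\{1,\ \underline\mu_P\Big(\frac{a^{\ell_1}}{\sqrt nG}\Big)^n\Big\}.$$

Summing over $k$ gives

$$\rho\,\mathrm E_P(k_{\mathrm E})\le\rho\sum_{k\ge0}\mathrm{Prob}\{q^k\notin F\}\le \mathrm E_P(\text{number of corrections})\le\ell_1 .$$

For the special sequences, $\ell_0+1=\lceil(b-1)^2\rceil<b^2$. Also $\sum_{\ell=\ell_0}^{m-1}(r^\ell)^2\ge(r^0)^2\ln\frac{m+1}{\ell_0+1}$, so $\ell_1+1\le\lceil M(\ell_0+1)\rceil$. Hence $\ell_1<Mb^2$ and $\ell_1+1<(M+1)b^2$. Substitute these into $\ell_1/\rho$. $\square$

## 5. Examples

In both examples $n=d=1$ and the samples are uniform.

**Example 1.** Assumption (A2) cannot be dropped from Theorem 1. Take $Q=[-1,1]$, $V(q,p)=q-p^2$ and $r^0=1$, and let $q^0$ be uniform. Then $F=[-1,0]$ and $q^\sharp=0$, and (A2) fails at $p=0$. For $q>0$ we have $v(q)=\sqrt q$, and the first correction leads to $p^2-1\in F$. Therefore

$$\mathrm E_Q[\mathrm E_P(k_{\mathrm A})]=\frac12\int_0^1\frac{\mathrm dq}{\sqrt q}=1 .$$

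**Example 2.** The time $k_{\mathrm E}$ cannot be replaced by $k_{\mathrm A}$ in Theorem 2. Take $Q=[-3,3]$ and

$$V(q,p)=\mathrm{diag}(q-2-p,\ -q-2-p),$$

so that $F=[-1,1]$. Run the improved algorithm from $q^0=3$ with $r^\ell=3/\sqrt{\ell+1}$ and $a^\ell=1/(2\sqrt{\ell+1})$. The first sample always causes a correction, and $q^1=p^0-3/2$.

The variable $s=a^1-1-q^1$ has density $1/2$ on $(0,a^1)$. For $s$ in this interval, $q^1$ lies in $F$. The next correction occurs at the first sample with $p<s-1$, after a mean wait of $2/s$. It leads to $q^1+(s-1-p)+r^1$, which lies in $(1,3/2)$ and hence outside $F$. Thus $k_{\mathrm A}$ exceeds this wait, and

$$\mathrm E_P(k_{\mathrm A})\ge\int_0^{a^1}\frac2s\cdot\frac12\,\mathrm ds=\infty .$$

## 6. Conclusion

Under the assumptions of Oishi and Kimura, the violation probability near $q^\sharp$ is at most proportional to the distance from the solution region. Its reciprocal is therefore not integrable, which gives their main theorem. The proof does not use the form of the correction, so it applies to every algorithm that stays at its initial point until it samples a violated constraint. When (A2) fails, the expected time can be finite, and we have not characterized when this happens.

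## A. Proof of Lemma 1

Write $D_0=D$ and $D_i=\partial D/\partial p_i$ for $1\le i\le n$. These functions are uniformly continuous on $Q\times P$. By (A2) and compactness, there is $c>0$ with $\max_i|D_i(q^\sharp,p)|\ge2c$ for all $p\in P$.

Choose the ball $U$, and cut $P$ into $N$ subcubes $K$, so small that each $D_i$ varies by at most $c$ on each $U\times K$. Then every $K$ has an index $i$ with $|D_i|\ge c$ throughout $U\times K$.

Fix $q'\in U$ and $s\ge0$, and let $S=\{p\in K:|D(q',p)|\le s\}$. If $i=0$, then $S$ is empty unless $s\ge c$. If $i\ge1$, the mean value theorem shows that $S$ meets each line parallel to the $i$-th axis in a set of diameter at most $2s/c$. In both cases $S$ has volume at most $2^ns/c$. Summing over the subcubes gives

$$\mathrm{Prob}\{p\in P:|D(q',p)|\le s\}\le\frac{2^nN\overline\mu_P}{c}\,s.\tag{1}$$

Since $D$ is a polynomial in $q$ with coefficients continuous in $p$, it has a Lipschitz constant $L>0$ on $Q$ that is independent of $p$. Now let $q'\in U\cap F$ and $V(q,p)\not\le O$. The continuous function $\overline\lambda[V(\cdot,p)]$ is nonpositive at $q'$ and positive at $q$. It vanishes at some point of the segment between them, and so does $D(\cdot,p)$. Hence $|D(q',p)|\le L\|q-q'\|$. Inequality (1) with $s=L\|q-q'\|$ proves the lemma. $\square$

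## B. Proof of Lemma 2

The argument is that of Polyak and Tempo (2000), as adapted by Oishi and Kimura.

Consider a correction with $\ell\ge\ell_0$, and let $f(q)=\|[V(q,p^k)+a^\ell I]^+\|_{\mathrm F}$. On the closed ball with center $q^*$ and radius $r^\ell$, convexity gives $\varphi\le-(1-r^\ell/r^*)a^*\le-a^\ell$. So $f$ vanishes on this ball, and in particular $g\ne0$. The subgradient inequality, evaluated at $q^*+r^\ell g/\|g\|$, yields

$$g^{\mathrm T}(q^k-q^*)\ge f(q^k)+r^\ell\|g\|=\gamma\|g\|^2 .$$

Since $\Pi$ is nonexpansive and fixes $q^*$,

$$\|q^{k+1}-q^*\|^2\le\|q^k-q^*\|^2-\gamma^2\|g\|^2<\|q^k-q^*\|^2-(r^\ell)^2 .$$

The squared distance to $q^*$ never exceeds $R^2$. The corrections with $\ell=\ell_0,\dots,\ell_1-1$ would together make it negative, so they cannot all occur. $\square$
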